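\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}_n}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\U}{\hat{U}_n}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\title{Accelerated and Minimax Optimal\\ Decentralized Estimation of $U$-Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $n$ nodes with spectral gap $\gamma$ can compute a sample mean in about $1/\sqrt{\gamma}$ rounds by accelerated gossip. A $U$-statistic requires raw observations to travel, and momentum cannot be applied to them. Existing gossip algorithms move observations by random walks, which mix in about $1/\gamma$ rounds, and on some networks no method mixes them faster. We show that every bounded $U$-statistic of fixed degree can nevertheless be estimated to the statistical precision $1/\sqrt{n}$ in $\Ot(1/\sqrt{\gamma})$ rounds. This holds on every connected network, with polylogarithmic memory per link and without knowledge of the topology. More generally, with room for about $M$ observations per node, our algorithm reaches any accuracy $\varepsilon\ge 1/n$ in
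\[
\Ot\Big(\frac{1}{\sqrt{\gamma}}+\frac{1}{\varepsilon\sqrt{1+n\gamma}}+\frac{1}{nM\varepsilon^2}\Big)
\]
rounds. We prove a matching minimax lower bound. On networks of bounded degree, both bounds carry over to asynchronous gossip.
\end{abstract}

\section{Introduction}

Many quantities that a sensor or peer-to-peer network may need to know about its data are averages over pairs or tuples of observations. The Area Under the Curve, Kendall's tau and the within-cluster point scatter are examples of such $U$-statistics \cite{hoeffding}. Colin, Bellet, Salmon and Cl\'emen\c{c}on \cite{gosta} estimate them with a gossip algorithm, GoSta, in which neighbors swap observations and average their estimates. Its convergence time is proportional to $1/\gamma$, the inverse spectral gap of the network. They leave open whether better communication schemes, such as geographic gossip, can speed it up.

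For sample means, acceleration is well understood: momentum replaces $1/\gamma$ by $1/\sqrt\gamma$, and this is optimal \cite{scaman,even}. For $U$-statistics there are two obstacles. First, momentum forms linear combinations of the states of the nodes, whereas a general kernel must be evaluated on actual observations. Second, a network may consist of regions of $1/\gamma$ nodes, each attached to the rest by a few links. Its data cannot be shuffled in $o(1/\gamma)$ rounds, however they are routed.

We overcome both obstacles and determine the minimax complexity of the problem. Up to logarithmic factors, the number of rounds needed to reach accuracy $\varepsilon\ge1/n$ with memory $M$ is
\begin{equation}\label{eq:T}
T(n,\gamma,M,\varepsilon)=\frac{1}{\sqrt{\gamma}}+\frac{1}{\varepsilon\sqrt{1+n\gamma}}+\frac{1}{nM\varepsilon^2},
\end{equation}
for every fixed degree $m\geq2$. The three terms account for distances, bottlenecks and memory. At $\varepsilon=1/\sqrt n$, the order of the sampling error of a non-degenerate $U$-statistic, we have $T\le3/\sqrt\gamma$. At this precision, a $U$-statistic thus costs no more than a mean computed by accelerated gossip.

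Our algorithm, FlowSta, has two components. The nodes first compute a few virtual coordinates, which guide any observation to a uniformly random node in $\Ot(1/\sqrt\gamma)$ hops. They then send out only as many observations as the bottlenecks allow, and combine them in an estimator whose first-order errors cancel exactly across the network.

Section~\ref{sec:background} sets up the problem and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:algo} presents the algorithm and its guarantees, and Section~\ref{sec:lower} the lower bounds. All proofs are in the appendix.

\section{Background}\label{sec:background}

\subsection{Definitions and Notations}

The network is a connected undirected graph $G=(V,E)$ with $V=[n]=\{1,\dots,n\}$, $n\ge2$, degrees $d_v$ and diameter $D$. Its gossip matrix $W$ has entries $W_{uv}=1/(2\max(d_u,d_v))$ on edges and zero on the other off-diagonal positions, and its rows sum to one. It is symmetric, with spectrum in $[0,1]$. The spectral gap of $G$ is $1-\lambda_2(W)$. Throughout, $\gamma\in(0,1/2]$ is a lower bound on the gap, and $\theta=1/\sqrt\gamma$.

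We write $(e_v)$ for the standard basis of $\R^n$, $J=\one\one^\top/n$, $\mu=\one/n$, and $\mu_A=|A|^{-1}\sum_{v\in A}e_v$ for $A\subseteq V$. The Euclidean norm is $\|\cdot\|$, and $\osc\phi=\max_v\phi_v-\min_v\phi_v$. The notation $\Ot$ hides constants and powers of $\log(nt)$, where $t$ is the time budget. These depend only on the degree of the $U$-statistic.

\subsection{Problem Statement}

Node $v$ holds an observation $X_v\in\mathcal X$. Given a symmetric kernel $H:\mathcal X^m\to[-1,1]$ of fixed degree $m\ge2$, the target is
\[
\U(H)=\frac1{n^m}\sum_{i_1,\dots,i_m=1}^nH(X_{i_1},\dots,X_{i_m}).
\]
This is the normalization of \cite{gosta}. The classical one follows by setting the terms with a repeated index to zero and rescaling. We put $\sigma^2=\U(H^2)\le1$. We extend $H$ multilinearly to $\R^n$ by $H(e_{i_1},\dots,e_{i_m})=H(X_{i_1},\dots,X_{i_m})$, so that $\U(H)=H(\mu,\dots,\mu)$.

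Observations are black boxes. They can be copied, stored and forwarded, and the only way to learn about them is to evaluate $H$ on observations present at a single node. An algorithm has \emph{memory} $M$ if each node keeps at most $M$ observations, besides its own, between communications. It has \emph{accuracy} $\varepsilon$ if the output $Z_v$ of every node satisfies $\E(Z_v-\U(H))^2\le\varepsilon^2$, for all samples and kernels.

In the \emph{synchronous setting}, each node may send one observation and $O(1)$ real numbers to each neighbor in every round. In the \emph{asynchronous setting} \cite{boyd,gosta}, each iteration activates one uniformly random edge, whose endpoints exchange such a message. Nodes have distinct identifiers and know $n$ and $\gamma$. Apart from this, they know only their own links.

\section{Related Work}\label{sec:related}

Gossip estimation of $U$-statistics goes back to Pelckmans and Suykens \cite{pelckmans}, who propagate two independent layers of observations. The analysis of GoSta in \cite{gosta} concerns its bias. The recent work \cite{colin26} adds variance bounds, as well as a lower bound for pairwise optimization. All these algorithms move the data by diffusion. Vogel et al.\ \cite{vogel} study the benefit of repartitioning the data on a complete network. For two parties, Gopalan et al.\ \cite{gopalan} show that exchanging $O(1/\varepsilon)$ observations suffices once first-order errors are removed, and that this is optimal. Our estimator is a network version of their debiasing idea, and the middle term of \eqref{eq:T} reduces to their rate when $\gamma\le1/n$.

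Faster propagation is possible when nodes know their locations \cite{dimakis,lada}. On general graphs, lifted Markov chains mix in about the inverse conductance \cite{clp,jss}. The constructions in these papers start from a global flow problem, and the inverse conductance may be of order $1/\gamma$. The pseudo-lifting of \cite{jss} mixes in $O(D)$ steps, but does so through a single node. The distributed routing schemes of \cite{gks,gl} take at least the mixing time.

We use several known tools. The coordinates are chosen by the cut-matching game of Khandekar, Rao and Vazirani \cite{krv}, whose analysis by random projections we follow. We replace their maximum flows by electrical flows, which were used for routing in \cite{km}, and we let every node absorb part of the flow in order to keep paths short. Traffic is spread by random delays \cite{lmr}. The evaluated tuples form a balanced incomplete design \cite{blom,kong}, which we implement as a systolic array \cite{kung}.

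\section{FlowSta Algorithms}\label{sec:algo}

The nodes begin by building a breadth-first spanning tree and renumbering themselves $1,\dots,n$ in depth-first preorder of this tree. This takes $O(\theta\log n)$ rounds (Lemma~\ref{lem:tree}). We first explain how observations travel, and then how they are used.

\subsection{Accelerated Data Propagation}

Call a potential $\phi\in\R^n$ \emph{admissible} if $b=(I_n-W)\phi$ satisfies $\|b\|_\infty\le3$. For a direction $\eta\in\{-1,0,1\}$, define
\[
\alpha_v^\eta=2+\frac{\eta b_v}2\in\Big[\frac12,\frac72\Big],\qquad
f^\eta_{vu}=W_{vu}\,[\eta(\phi_v-\phi_u)]_+,\qquad
F_v^\eta=\alpha_v^{-\eta}+\sum_uf_{vu}^\eta .
\]
The potential defines a random walk that we call a \emph{stage}. An observation starting at $v_0$ draws its direction $\eta$ once, with probability $\alpha_{v_0}^\eta/6$. At each \emph{step}, it moves from its current node $v$ to $u$ with probability $f_{vu}^\eta/F_v^\eta$, or stops with probability $\alpha_v^{-\eta}/F_v^\eta$.

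Stages are short for the following reason. Where the flow $f^\eta$ is weak, the walk is likely to stop. Where it is strong, the potential changes quickly, and this cannot go on for long.

Let $N$ be the transition matrix from the start of a stage to its end. The nodes can approximate $Nx$, for $x\in\R^n$, by iterating
\begin{equation}\label{eq:dp}
z_v^\eta\gets\Big(\alpha_v^{-\eta}x_v+\sum_uf_{vu}^\eta z_u^\eta\Big)\Big/F_v^\eta
\end{equation}
from $z=0$ and returning $\sum_\eta\alpha_v^\eta z_v^\eta/6$. After $\ell$ iterations, this accounts for all stages of at most $\ell$ steps.

Algorithm~\ref{alg:coord} builds potentials $\phi_1,\dots,\phi_K$, with matrices $N_1,\dots,N_K$. Each potential drives a flow across a cut that the earlier stages have not yet mixed. A \emph{trip} consists of the $K$ stages in succession. Its transition matrix is $P=N_1\cdots N_K$.

\begin{algorithm}[t]
\caption{Computing virtual coordinates}\label{alg:coord}
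\begin{algorithmic}[1]
\FOR{$r=1,\dots,K$}
\STATE Each node $v$ draws a fresh uniform sign $g_v\in\{-1,1\}$
\STATE Compute $\tilde x\approx N_{r-1}\cdots N_1g$, with $\ell$ iterations of \eqref{eq:dp} per factor
\STATE Draw a uniform node $w$ and broadcast $\tilde x_w$ along the tree
\STATE Each node sets $\chi_v=\operatorname{sign}(\tilde x_v-\tilde x_w)\in\{-1,0,1\}$
\STATE Compute $\phi_r$ with $(I_n-W)\phi_r\approx\chi-J\chi$ by Chebyshev gossip (Lemma~\ref{lem:cheb})
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:trip}
Let $0<\delta\le1/n$ and $\Lambda=\log(1/\delta)$. For suitable $K=O(\Lambda^2)$ and $\ell=O(\theta\Lambda^2)$, Algorithm~\ref{alg:coord} takes $O(\theta\Lambda^6)$ rounds and stores $O(Kd_v)$ numbers at node $v$. The matrix $P$ is bi-stochastic, and:
\begin{enumerate}
\item[(i)] with probability at least $1-\delta$, we have $|P_{uv}-1/n|\le\delta$ for all $u,v$;
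\item[(ii)] from any node, a trip has at most $K\min(\ell,n)$ steps, except with probability $\delta$;
\item[(iii)] if one trip starts from every node, the expected total number of steps taken at any given node is $O(\Lambda^3\min(1/\gamma,n))$.
\end{enumerate}
Properties (ii) and (iii) hold for every outcome of the algorithm.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:trip}.
\end{proof}

Both the set-up and a single trip thus run at the accelerated rate. The traffic in (iii) is still of order $1/\gamma$, which is unavoidable on networks with bottlenecks. In $1/\sqrt\gamma$ rounds we can therefore move only about a fraction $\sqrt\gamma$ of the sample.

\subsection{Synchronous Setting}

Fix an integer time budget $t\ge\theta$, replace $M$ by $\min(M,t)$, and set
\[
s=\min(n,\lceil1/\gamma\rceil),\qquad L=\min(s,\lfloor t/M\rfloor),\qquad k=ML .
\]
Split $[n]$ into intervals, called \emph{groups}, with sizes in $[s,2s)$. Split each group into \emph{segments} of $L$ consecutive nodes, the last of which may be shorter. A node $v$ of rank $a\in\{0,\dots,L-1\}$ in its segment is assigned the set $Y_v=\{aM,\dots,aM+M-1\}$.

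The algorithm proceeds in epochs. In an epoch, for each \emph{layer} $j\in[m]$ and each \emph{slot} $x\in\{0,\dots,k-1\}$, every node launches an independent Poisson$(1/s)$ number of copies of its observation, labelled $(j,x)$. The copies leave at step $x$, make independent trips, and are stored where they end. For a group $A$, let
\[
\In^j_{A,x}=\frac s{|A|}\sum_{\substack{\text{copies }(j,x)\\\text{ending in }A}}e_{\text{origin}},\qquad
\Out^j_{A,x}=\frac s{|A|}\sum_{\substack{\text{copies }(j,x)\\\text{launched from }A}}e_{\text{origin}},
\]
where slots are read modulo $k$. These copies are streamed through the group along the tree, and each node $v\in A$ computes
\begin{equation}\label{eq:est}
\begin{split}
z_v=\frac1{kM}\sum_{x=0}^{k-1}\sum_{y\in Y_v}\Big[&H\big(\In^1_{A,x-y},\dots,\In^m_{A,x-my}\big)\\
&+\sum_{l=1}^mH\big(\In^1_{A,x-y},\dots,\underbrace{e_v-\Out^l_{A,x-ly}}_{\text{position }l},\dots,\In^m_{A,x-my}\big)\Big].
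\end{split}
\end{equation}

The first term is a Monte Carlo estimate of $\U(H)$. On its own, its error would be governed by the small number of observations that have moved. However, every copy that ends in some group was also launched from some group. The corrections therefore cancel the first-order errors when $z_v$ is averaged over the network. The remaining error is governed by the number of \emph{pairs} of copies that meet, which is about $k^2$ in each of the $n/s$ groups. Algorithm~\ref{alg:main} summarizes the procedure.

\begin{algorithm}[t]
\caption{FlowSta-sync}\label{alg:main}
\begin{algorithmic}[1]
\STATE Build the tree, and run Algorithm~\ref{alg:coord} with $\delta=(nt)^{-C}$ for a large $C=C(m)$
\FOR{each of $\lfloor t/k\rfloor$ epochs}
\STATE Launch fresh copies and let them complete their trips
\STATE In each group, stream the copies that ended or were launched there, in slot order, to the first node of every segment
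\STATE Pass the stream along each segment, with every node delaying layer $j$ by $jM$ slots
\STATE Each node $v$ computes \eqref{eq:est} as the stream goes by
\ENDFOR
\STATE Average $z_v$ over epochs and nodes along the tree, truncate to $[-1,1]$, and broadcast the result $Z$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sync}
Let $G$ be any connected graph with spectral gap at least $\gamma$, and let $M\ge1$ and $t\ge1/\sqrt\gamma$ be integers. Algorithm~\ref{alg:main} takes $\Ot(t)$ rounds, set-up included, and node $v$ stores $\Ot(M+d_v)$ observations and numbers. Moreover,
\begin{equation}\label{eq:main}
\E\big(Z-\U(H)\big)^2\le C_m\sigma^2\Big(\frac1{(1+n\gamma)t^2}+\frac1{nMt}\Big)+\frac1{(nt)^3},
\end{equation}
where $C_m$ depends only on $m$. In particular, accuracy $\varepsilon$ is reached in $\Ot(T(n,\gamma,M,\varepsilon))$ rounds.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sync}.
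\end{proof}

The data enter \eqref{eq:main} through $\sigma^2$, and the network only through a term of order $1/t^2$. For $t\ge M/\gamma$, the bound has the same order as on an expander.

\paragraph{Comparison to GoSta.}
Take $m=2$, $\varepsilon=1/\sqrt n$ and a torus of fixed dimension, and count $n$ iterations of GoSta as one round. Let $\lambda=1-\Theta(\gamma/n)$ be the second eigenvalue of its expected swap matrix, and let $\psi$ be a corresponding cosine eigenvector of amplitude $1/2$. Consider the kernel $H(X_i,X_j)=(\psi_i-\psi_j)^2$. Averaging steps preserve the network mean of the estimates. After $i$ iterations of the synchronous version of GoSta, this mean therefore has expectation $\U(H)\,i^{-1}\sum_{j=0}^{i-1}(1-\lambda^j)$. The bias alone forces $\Omega(\sqrt n/\gamma)$ rounds.

There are two simple improvements. Discarding the estimates made before the walks have mixed leaves about $1/\gamma$ rounds. Broadcasting $\sqrt n$ observations along a spanning tree and debiasing as in \cite{gopalan} takes about $D+\sqrt n$ rounds. On the three-dimensional torus, these three costs are $n^{7/6}$, $n^{2/3}$ and $n^{1/2}$. FlowSta takes $\Ot(n^{1/3})$ rounds, which is the order of the diameter.

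\subsection{Asynchronous Setting}

FlowSta-async runs Algorithm~\ref{alg:main} with local round counters, as in \cite{awerbuch}. When an edge is activated and its endpoints are in the same round, they exchange their messages for that round, unless they have already done so. A node moves to the next round once it has exchanged messages with all its neighbors. Its output is $0$ until it finishes.

\begin{theorem}\label{thm:async}
Under the assumptions of Theorem~\ref{thm:sync}, after $\Ot(|E|t)$ iterations of FlowSta-async, the output of every node satisfies \eqref{eq:main} with the last term doubled. The memory bound is unchanged.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:async}.
\end{proof}

On graphs of bounded degree, accuracy $\varepsilon$ thus takes $\Ot(nT)$ iterations, and statistical precision takes $\Ot(n/\sqrt\gamma)$.

\section{Lower Bounds}\label{sec:lower}

We now show that each term of \eqref{eq:T} is necessary.

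\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $\Delta$ with the following property. Let $m\ge2$, $M\ge1$, $n^{-2}\le\gamma\le c$ and $1/n\le\varepsilon\le c$, and write $T=T(n,\gamma,M,\varepsilon)$. There is a graph with $n$ nodes, degrees at most $\Delta$ and spectral gap at least $\gamma$, on which every algorithm with memory $M$ and accuracy $\varepsilon$ needs at least $cT$ synchronous rounds, or $cnT/\log n$ asynchronous iterations. This holds even if the nodes know the graph, share randomness, and can send and store arbitrarily many real numbers.
\end{theorem}

The synchronous bound does not depend on observations being sent whole. It also holds when they can be compressed or coded together.

\begin{proposition}\label{prop:bits}
Suppose that observations and messages are $B$-bit strings, where $B\ge C\log(mn)$ for a large absolute constant $C$. Let each node keep its own observation and $MB$ arbitrary bits between rounds. Let $H$ be an oracle that can be called on any strings, at most $2^{B/4}$ times in total. Then the synchronous lower bound $\Omega(T)$ of Theorem~\ref{thm:lower} holds in this model, for the same range of parameters.
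\end{proposition}

Both results are proved in Appendix~\ref{app:lower}.

\begin{remark}
As for accelerated averaging \cite{scaman}, optimality is meant in the worst case over networks with a given gap. Particular networks may admit faster algorithms.
\end{remark}

\section{Conclusion}

We have determined, up to logarithmic factors, the minimax time needed to estimate a $U$-statistic in terms of the size of the network, its spectral gap, the memory and the accuracy. The speed-up envisaged in \cite{gosta} is available on every graph, without location information. FlowSta relies on a set-up phase and a spanning tree, and hence on a static network. We have not tried to optimize its logarithmic factors. Natural next steps are to tolerate link failures and to find the asynchronous complexity on dense graphs.

\begin{thebibliography}{99}
\small
\bibitem{awerbuch} B. Awerbuch. Complexity of network synchronization. \emph{J. ACM}, 32(4), 1985.
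\bibitem{blom} G. Blom. Some properties of incomplete $U$-statistics. \emph{Biometrika}, 63(3), 1976.
\bibitem{boyd} S. Boyd, A. Ghosh, B. Prabhakar and D. Shah. Randomized gossip algorithms. \emph{IEEE Trans. Inf. Theory}, 52(6), 2006.
\bibitem{clp} F. Chen, L. Lov\'asz and I. Pak. Lifting Markov chains to speed up mixing. \emph{STOC}, 1999.
\bibitem{colin26} I. Colin, A. Bellet, S. Cl\'emen\c{c}on and J. Salmon. On gossip algorithms for machine learning with pairwise objectives. \emph{TMLR}, 2026. arXiv:2603.24128.
\bibitem{gosta} I. Colin, A. Bellet, J. Salmon and S. Cl\'emen\c{c}on. Extending gossip algorithms to distributed estimation of $U$-statistics. \emph{NIPS}, 2015. arXiv:1511.05464.
\bibitem{dimakis} A. Dimakis, A. Sarwate and M. Wainwright. Geographic gossip: efficient averaging for sensor networks. \emph{IEEE Trans. Signal Process.}, 56(3), 2008.
\bibitem{even} M. Even et al. Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms. \emph{NeurIPS}, 2021.
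\bibitem{gks} M. Ghaffari, F. Kuhn and H.-H. Su. Distributed MST and routing in almost mixing time. \emph{PODC}, 2017.
\bibitem{gl} M. Ghaffari and J. Li. New distributed algorithms in almost mixing time via transformations from parallel algorithms. \emph{DISC}, 2018.
\bibitem{gopalan} P. Gopalan, R. Meka, P. Raghavendra, M. Singhal and A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015, 2025.
\bibitem{hoeffding} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19(3), 1948.
\bibitem{hongkung} J.-W. Hong and H. T. Kung. I/O complexity: the red-blue pebble game. \emph{STOC}, 1981.
\bibitem{hlw} S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. \emph{Bull. AMS}, 43(4), 2006.
\bibitem{jss} K. Jung, D. Shah and J. Shin. Distributed averaging via lifted Markov chains. \emph{IEEE Trans. Inf. Theory}, 56(1), 2010.
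\bibitem{km} J. Kelner and P. Maymounkov. Electric routing and concurrent flow cutting. \emph{Theoret. Comput. Sci.}, 412(32), 2011.
\bibitem{krv} R. Khandekar, S. Rao and U. Vazirani. Graph partitioning using single commodity flows. \emph{J. ACM}, 56(4), 2009.
\bibitem{kong} X. Kong and W. Zheng. Design based incomplete $U$-statistics. \emph{Statistica Sinica}, 31, 2021.
\bibitem{kung} H. T. Kung. Why systolic architectures? \emph{Computer}, 15(1), 1982.
\bibitem{lmr} F. T. Leighton, B. Maggs and S. Rao. Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps. \emph{Combinatorica}, 14(2), 1994.
\bibitem{lada} W. Li, H. Dai and Y. Zhang. Location-aided fast distributed consensus in wireless networks. \emph{IEEE Trans. Inf. Theory}, 56(12), 2010.
\bibitem{pelckmans} K. Pelckmans and J. Suykens. Gossip algorithms for computing $U$-statistics. \emph{IFAC Workshop on Estimation and Control of Networked Systems}, 2009.
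\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. \emph{ICML}, 2017.
\bibitem{vogel} R. Vogel, A. Bellet, S. Cl\'emen\c{c}on, O. Jelassi and G. Papa. Trade-offs in large-scale distributed tuplewise estimation and learning. arXiv:1906.09234, 2019.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Preliminary Results}

\begin{lemma}\label{lem:cheb}
We have $D=O(\theta\log n)$, and every admissible $\phi$ has $\osc\phi=O(\theta^2\log n)$. Given $\chi\in[-1,1]^n$, the nodes can compute in $O(\theta\log n)$ rounds an admissible $\phi$ such that $\|(I_n-W)\phi-(\chi-J\chi)\|_\infty\le1/8$.
\end{lemma}
\begin{proof}
A rescaled Chebyshev polynomial $q$ of degree $O(\theta\log n)$ satisfies $q(1)=1$ and $|q|\le1/(8n)$ on $[0,1-\gamma]$. Hence $q(W)-J$ has operator norm at most $1/(8n)$. All entries of $q(W)$ are then positive, so $D\le\deg q$.

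The Chebyshev iteration for $(I_n-W)\phi=\chi$ is a three-term recurrence with one multiplication by $W$ per step. Started at zero, it returns $\phi$ with $\chi-(I_n-W)\phi=q(W)\chi$. Since $\|q(W)\chi-J\chi\|_\infty\le1/8$, this $\phi$ has the required properties.

Finally, let $\phi$ be admissible. Then $b\perp\one$ and $\phi-J\phi=\sum_{i\ge0}W^ib$. Summing the bounds $\|W^ib\|_\infty\le3\min(1,\sqrt n\,e^{-\gamma i})$ gives the claim on $\osc\phi$.
\end{proof}

\begin{lemma}\label{lem:tree}
The tree and the numbering can be built in $O(\theta\log n)$ rounds. Each edge lies on at most two of the tree paths from $v$ to $v+1$, $v<n$. The paths that link $L$ consecutive nodes have total length at most $2L+D$.
\end{lemma}
\begin{proof}
Flooding the smallest identifier yields the tree. An upward pass computes its height and the subtree sizes, and a downward pass assigns the numbers. The nodes below an edge form an interval, known to both endpoints of the edge. The path from $v$ to $v+1$ uses the edge if and only if exactly one of $v,v+1$ is in this interval. This happens for at most two values of $v$. Each path goes up some number of edges and then down one. Over $L-1$ successive paths the depth changes by at most $D$, so there are at most $L+D$ upward moves.
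\end{proof}

\begin{lemma}\label{lem:stage}
Let $\phi$ be admissible.
\begin{enumerate}
\item[(a)] We have $N=(2I_n+Q+Q^\top)/6$ for a nonnegative matrix $Q$ with row sums $\alpha^{1}_v$ and column sums $\alpha^{-1}_v$. In particular, $N$ is symmetric and stochastic, with spectrum in $[-1/3,1]$.
\item[(b)] If one stage starts from every node, the expected number of steps taken at $v$ is at most $\min(n,1+\osc\phi)$.
\item[(c)] From any node and in any direction, a stage has at most $n$ steps, and $O(\theta\log n)$ steps in expectation.
\item[(d)] The seminorm $|y|_Q=(\sum_{u,v}Q_{uv}(y_u-y_v)^2)^{1/2}$ satisfies $|y|_Q^2\le8\|y\|^2$. If $b_vy_v\ge|y_v|/8$ for all $v$, then $|y|_Q^2\ge\|y\|^2/512$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each move strictly decreases $\eta\phi$, so a stage takes at most one step at each node. We have $f^{-\eta}_{vu}=f^\eta_{uv}$ and $\sum_u(f^\eta_{vu}-f^\eta_{uv})=\eta b_v=\alpha_v^\eta-\alpha_v^{-\eta}$. Therefore
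\begin{equation}\label{eq:cons}
F_v^\eta=\alpha_v^\eta+\sum_uf^\eta_{uv}=F_v^{-\eta}.
\end{equation}

(a) Let $Q^\eta_{uv}$ be $\alpha_u^\eta$ times the probability that a stage from $u$ in direction $\eta$ ends at $v$. A path $v_0,\dots,v_j$ contributes
\[
\alpha_{v_0}^\eta\,\alpha_{v_j}^{-\eta}\prod_{i=1}^jf^\eta_{v_{i-1}v_i}\Big/\prod_{i=0}^jF^\eta_{v_i}
\]
to $Q^\eta_{v_0v_j}$. By \eqref{eq:cons}, this is unchanged when the path and the direction are both reversed. Let $Q$ be the matrix for $\eta=1$. The matrix for $\eta=-1$ is then $Q^\top$, and the one for $\eta=0$ is $2I_n$. The bound on the spectrum holds because $(Q+Q^\top)/4$ is symmetric and stochastic.

(b) The expected numbers $w_v$ of steps at $v$ in direction $\eta$ satisfy $w_v=\alpha_v^\eta/6+\sum_uw_uf^\eta_{uv}/F_u^\eta$. This system has a unique solution, by induction in decreasing order of $\eta\phi$. By \eqref{eq:cons}, the solution is $w_v=F_v^\eta/6$. Finally, $\sum_\eta F_v^\eta=6+\sum_uW_{vu}|\phi_v-\phi_u|\le6+\osc\phi$.

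(c) Put $o_v=\sum_uf^\eta_{vu}$. If $o_v<4\theta$, a step at $v$ ends the stage with probability at least $1/(1+8\theta)\ge1/(9\theta)$. If $o_v\ge4\theta$, then $F_v^\eta\le2o_v$. By Jensen's inequality, a step at $v$ then decreases $\eta\phi$ in expectation by
\[
\frac1{F_v^\eta}\sum_uW_{vu}[\eta(\phi_v-\phi_u)]_+^2\ge\frac{o_v^2}{F_v^\eta}\ge2\theta .
\]
The stage ends only once, and the total decrease is at most $\osc\phi$. The expected numbers of steps of the two kinds are thus at most $9\theta$ and $\osc\phi/(2\theta)$. We conclude by Lemma~\ref{lem:cheb}.

(d) Since $\alpha_v^1+\alpha_v^{-1}=4$, we have $\sum_{u,v}Q_{uv}(|y_u|+|y_v|)^2\le8\|y\|^2$, which gives the first claim. Let $\psi_v=y_v|y_v|$, so that $|\psi_u-\psi_v|\le|y_u-y_v|(|y_u|+|y_v|)$. By (a) and the Cauchy--Schwarz inequality,
\[
\frac{\|y\|^2}8\le\sum_vb_v\psi_v=\sum_{u,v}Q_{uv}(\psi_u-\psi_v)\le\sqrt8\,\|y\|\,|y|_Q .\qedhere
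\]
\end{proof}

\section{Convergence Proofs for FlowSta}

\subsection{Proof of Theorem~\ref{thm:trip} (Data Propagation)}\label{app:trip}

All the potentials are admissible by Lemma~\ref{lem:cheb}, so every $N_r$ is bi-stochastic. If one trip starts from every node, the expected number of trips that begin stage $r$ at any given node is therefore one. Lemmas~\ref{lem:stage}(b) and \ref{lem:cheb} then give (iii).

Let $\zeta=\delta^{C_0}$, where $C_0$ is a large absolute constant. By Lemma~\ref{lem:stage}(c) and Markov's inequality, from any state a stage ends within $O(\theta\log n)$ steps with probability at least $1/2$. By the Markov property, we can choose $\ell=O(\theta\Lambda^2)$ so that a stage exceeds $\ell$ steps with probability at most $\zeta/K$. This proves (ii). The number of rounds is $O(K^2\ell+K\theta\log n)=O(\theta\Lambda^6)$. Besides working registers, each node stores only its own potentials and those of its neighbors.

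For (i), put $P_r=N_r\cdots N_1$, so that $P=P_K^\top$. Let $\Psi_r=\|P_r-J\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm, and note that $\Psi_0\le n$. Condition on the first $r-1$ potentials, and let $p_u$ be the rows of $P_{r-1}$. Let $Q$ and $b$ be associated with $\phi_r$. Lemma~\ref{lem:stage}(a) gives $I_n-N_r^2\succeq\frac23(I_n-N_r)$, and hence
\begin{equation}\label{eq:drop}
\Psi_{r-1}-\Psi_r=\operatorname{tr}\big(P_{r-1}^\top(I_n-N_r^2)P_{r-1}\big)\ge\frac19\sum_{u,v}Q_{uv}\|p_u-p_v\|^2\ge0 .
\end{equation}

Let $x=P_{r-1}g$. Let $\mathcal E$ be the event that $(x_u-x_v)^2\le8\log n\,\|p_u-p_v\|^2$ for all $u,v$. By Hoeffding's inequality and a union bound, $\mathcal E$ fails with probability at most $n^{-2}$. The variable $\|x-Jx\|^2=\|(P_{r-1}-J)g\|^2$ has mean $\Psi_{r-1}$ and is at most $n\Psi_{r-1}$. Thus
\begin{equation}\label{eq:proj}
\E\big[\|x-Jx\|^2\,\mathbb I_{\mathcal E}\big]\ge\Psi_{r-1}/2 .
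\end{equation}

Each truncated factor used to compute $\tilde x$ is substochastic, and differs from the exact one by at most $\zeta/K$ in $\ell_\infty$ operator norm. Hence $\|\tilde x-x\|_\infty\le\zeta$. Given $g$, sort the nodes by $\tilde x$, breaking ties arbitrarily. With probability at least $1/2$, the rank of $w$ lies in $[n/4,3n/4+1]$. In that case, the mean of $\chi$ lies in $[-3/4,3/4]$. By Lemma~\ref{lem:cheb}, the vector $y=\tilde x-\tilde x_w\one$ then satisfies $b_vy_v\ge(1-\frac34-\frac18)|y_v|$ for all $v$. Since $\|y\|\ge\|x-Jx\|-\sqrt n\,\zeta$, Lemma~\ref{lem:stage}(d) yields
\[
|x|_Q\ge|y|_Q-\sqrt{8n}\,\zeta\ge\frac{\|x-Jx\|}{23}-3\sqrt n\,\zeta,
\qquad\text{so}\qquad
|x|_Q^2\ge\frac{\|x-Jx\|^2}{1058}-9n\zeta^2 .
\]
On $\mathcal E$, the decrease in \eqref{eq:drop} is at least $|x|_Q^2/(72\log n)$. Together with \eqref{eq:proj}, this gives an absolute constant $C_1$ such that
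\[
\E\Psi_r\le\Big(1-\frac1{C_1\log n}\Big)\E\Psi_{r-1}+n\zeta^2 .
\]
Consequently $\E\Psi_K\le ne^{-K/(C_1\log n)}+C_1n\zeta^2\log n$. This is at most $\delta^3$ for suitable $C_0$ and $K=O(\Lambda^2)$. By Markov's inequality, $\Psi_K\le\delta^2$ with probability at least $1-\delta$, which proves (i). \qed

\subsection{Proof of Theorem~\ref{thm:sync} (Synchronous Setting)}\label{app:sync}

Since $1+n\gamma\le n$, replacing $M$ by $\min(M,t)$ changes the bound \eqref{eq:main} by at most a factor of two. We also have $\min(Ms,t/2)\le k\le\min(Ms,t)$.

\paragraph{Traffic.}
Condition on the potentials. The copies form a Poisson process and move independently, so the following counts in an epoch are Poisson variables.
\begin{itemize}
\item The number of copies taking a step at a given node at a given time. Summing over launch times and using Theorem~\ref{thm:trip}(iii), its mean is at most $(m/s)\,O(\Lambda^3s)=\Ot(1)$.
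\item The number of copies ending at, or launched from, a given node. Since $P$ is bi-stochastic, its mean is $mk/s\le mM$.
\item The number of copies with a given label ending in, or launched from, a group $A$. Its mean is $|A|/s\le2$.
\end{itemize}
A Poisson variable with mean $\lambda$ exceeds $2\lambda+\Lambda$ with probability at most $\delta$. Give each step a fixed number $\Ot(1)$ of rounds, and allow $k+K\min(\ell,n)$ steps for the trips. Call it a failure if one of the counts exceeds its threshold or if a trip is unfinished. The offending copies are then dropped. The number of counts and the expected number of copies are polynomial in $nt$. A failure therefore has probability at most $(nt)^{O(1)}\delta$.

\paragraph{Streaming.}
Let $\mathcal T_A$ be the smallest subtree containing the group $A$. It is the union of the paths between consecutive members of $A$. By Lemma~\ref{lem:tree}, each edge belongs to at most two such subtrees, and its endpoints know which. Let $h\le D$ be the height of the spanning tree.

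At step $x+h-i$ of the streaming phase, each member of $A$ at depth $i$ sends upward the copies of slot $x$ that it received or launched. All copies of slot $x$ reach the top of $\mathcal T_A$ together, and are then sent down $\mathcal T_A$. Every member thus sees the slots in order, one per step. This is repeated $m+1$ times with period $k$. The result is a stream with positions $p=0,\dots,(m+1)k-1$, where position $p$ carries slot $p\bmod k$.

The first node of each segment feeds this stream into the segment. Each node buffers the last $jM$ positions of layer $j$ before forwarding them along the tree to the next node. At its local time $p$, a node $v$ of rank $a$ receives position $p-jaM$ of layer $j$. It therefore holds position $p-jy$ for all $j\in[m]$ and $y\in Y_v$. The times $mk\le p<(m+1)k$ provide every term of \eqref{eq:est} exactly once.

By Lemma~\ref{lem:tree}, each edge carries $O(1)$ slots of each layer per step, and the phase lasts $O(mk+D)$ steps. Node $v$ stores $\Ot(M)$ items for itself and $\Ot(d_v)$ in transit. An epoch takes $\Ot(k+\min(\theta,n))$ rounds. This is $\Ot(k)$, because $\min(\theta,n)\le\min(t,s)\le2k$. The time and memory bounds follow.

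\paragraph{Reduction to uniform endpoints.}
On the event in Theorem~\ref{thm:trip}(i), the endpoint of each trip can be coupled with an independent uniform node, with error probability at most $n\delta$. Take $C$ large in $\delta=(nt)^{-C}$. The algorithm then agrees, except with probability $(nt)^{-3}/4$, with an ideal version that has uniform endpoints and no failure. Squared errors are at most $4$, so this accounts for the last term of \eqref{eq:main}. Truncation can only reduce the error. It remains to study $\bar z=n^{-1}\sum_vz_v$ in one ideal epoch.

Define $\xi^j_{A,x}=\In^j_{A,x}-\mu$ and $\omega^j_{A,x}=\Out^j_{A,x}-\mu_A$. The numbers of copies with a given label, origin and endpoint are independent Poisson variables with mean $1/(sn)$. Hence these vectors are centered, and different layers are independent. Within a layer, the $\xi^j_{A,x}$ are independent over $(A,x)$, and so are the $\omega^j_{A,x}$. For $g\in\R^n$, since $|A|\ge s$,
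\begin{equation}\label{eq:cov}
\E\langle g,\xi^j_{A,x}\rangle^2\le\frac1n\sum_{i\in V}g_i^2,\qquad
\E\langle g,\omega^j_{A,x}\rangle^2\le\frac1{|A|}\sum_{i\in A}g_i^2 .
\end{equation}
Every copy is launched from one group and ends in one group, and $\sum_A|A|\mu_A=n\mu$. Thus
\begin{equation}\label{eq:balance}
\sum_A|A|\,(\xi^j_{A,x}-\omega^j_{A,x})=0\qquad\text{for all }j,x .
\end{equation}

In \eqref{eq:est}, substitute $\In=\mu+\xi$ and $e_v-\Out=(e_v-\mu_A)-\omega$, and expand by multilinearity. This gives $\bar z=\sum_{l=0}^m\sum_{\Gamma\subseteq[m]}S_{l,\Gamma}$. Here $l$ is the position of the correction, with $l=0$ for the first term of \eqref{eq:est}, and $\Gamma$ is the set of positions where the random part is taken. Each $S_{l,\Gamma}$ is an average of $nkM$ summands indexed by $(v,x,y)$.

\paragraph{Terms of order zero and one.}
Since $\sum_{v\in A}(e_v-\mu_A)=0$, we have $\sum_lS_{l,\emptyset}=H(\mu,\dots,\mu)=\U(H)$. Now let $\Gamma=\{j\}$. For fixed $y$, the index $x-jy$ runs through all the slots. Averaging over $x$ thus replaces the random argument by its mean over slots, which depends on $v$ only through its group. For $l\notin\{0,j\}$, summing over $v\in A$ gives $S_{l,\{j\}}=0$. By \eqref{eq:balance}, $S_{0,\{j\}}+S_{j,\{j\}}=0$.

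\paragraph{Terms of higher order.}
Fix $l$ and $\Gamma$ with $|\Gamma|\ge2$. The summands of $S_{l,\Gamma}$ are centered. Call $(v,x,y)$ and $(v',x',y')$ equivalent if $v,v'$ are in the same group and $x-jy\equiv x'-jy'\pmod k$ for all $j\in\Gamma$. Inequivalent summands are orthogonal. Indeed, in some layer of $\Gamma$ they involve two independent centered vectors, and each summand is linear in its vector given the other layers.

Take distinct $j,j'\in\Gamma$. Equivalence implies $(j-j')(y-y')\equiv0\pmod k$. Given $(v,x,y)$, this leaves fewer than $m$ values of $y'$, and each of them determines $x'$. Each $y'$ belongs to $Y_{v'}$ for at most $\lceil|A|/L\rceil\le3s/L$ members $v'$ of the group. An equivalence class therefore has at most $3ms/L$ elements.

Let $\sigma_v^2$ be the average of $H(X_v,X_{i_2},\dots,X_{i_m})^2$ over $i_2,\dots,i_m$, and let $\sigma_A^2$ be the average of $\sigma_v^2$ over $A$. Apply \eqref{eq:cov} to each position in $\Gamma$ and Jensen's inequality to the others. The second moment of a summand is at most $\sigma^2$ if $l=0$, at most $\sigma_A^2$ if $l\in\Gamma$, and at most $2\sigma_v^2+2\sigma_A^2$ otherwise. In all cases, the average of this bound over $v$ is at most $4\sigma^2$. By the Cauchy--Schwarz inequality within each class,
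\[
\E S_{l,\Gamma}^2\le\frac{3ms}L\cdot\frac{4\sigma^2}{nkM}=\frac{12m\sigma^2s}{nk^2}.
\]

There are at most $(m+1)2^m$ pairs $(l,\Gamma)$. Hence $\bar z$ is unbiased, with variance at most $C'_m\sigma^2s/(nk^2)$. Ideal epochs are independent, and there are at least $t/(2k)$ of them. Their average has variance at most
\[
\frac{2C'_m\sigma^2s}{nkt}\le2C'_m\sigma^2\Big(\frac1{nMt}+\frac{2s}{nt^2}\Big).
\]
Since $s/n\le4/(1+n\gamma)$, this proves \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:async} (Asynchronous Setting)}\label{app:async}

The nodes exchange the same messages as in Algorithm~\ref{alg:main}, using $O(1)$ buffered messages per link. Suppose that all nodes have reached round $r$. An edge whose exchange for round $r$ is pending has both endpoints in round $r$. Once every edge has been activated again, all nodes have therefore reached round $r+1$.

A block of $C|E|\log(nt)$ iterations misses some edge with probability at most $|E|(nt)^{-C}$. For large $C$, a union bound over $\Ot(t)$ blocks shows that all nodes finish, except with probability $(nt)^{-3}/4$. \qed

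\section{Proofs of the Lower Bounds}\label{app:lower}

It suffices to treat $m=2$. Given a kernel $h$ of degree two, let $H$ be the average of $h$ over all pairs of its $m$ arguments. Then $\U(H)=\U(h)$, and an evaluation of $H$ reveals no more than the values of $h$ on those arguments.

\subsection{Hard Networks and Hard Kernels}

For an integer $1\le p\le n/2$, split $V$ into $q=\lfloor n/p\rfloor\ge2$ \emph{parts} with sizes in $[p,2p)$, the first of size $p$. Note that $pq\ge n/2$. Make each part a rooted tree. Connect the $q$ roots by an expander, that is, a graph of bounded degree whose Laplacian gap is at least an absolute constant \cite{hlw}. We use two kinds of trees: paths rooted at one end, and binary trees filled level by level. All degrees are at most an absolute constant $\Delta$.

\begin{lemma}\label{lem:gap}
There is an absolute constant $c_0>0$ such that the spectral gap is at least $c_0/p^2$ with paths, and at least $c_0/p$ with binary trees.
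\end{lemma}
\begin{proof}
Let $g\in\R^n$ and $\mathcal D=\sum_{uv\in E}(g_u-g_v)^2$. Let $\rho(v)$ be the root of the part of $v$, and let $a$ be the mean of $g$ over the roots. Then
\[
\sum_v(g_v-a)^2\le2\sum_v(g_v-g_{\rho(v)})^2+4p\sum_{\text{roots }u}(g_u-a)^2 .
\]
The last term is $O(p\mathcal D)$ by expansion. For paths, the first sum on the right is at most $4p^2\mathcal D$.

For binary trees, let $j(e)\ge1$ be the depth of the lower end of an edge $e$, and let $\nabla_eg$ be the increment of $g$ along $e$. Since $\sum_jj^{-2}<2$, we have $(g_v-g_{\rho(v)})^2\le2\sum_ej(e)^2(\nabla_eg)^2$, where $e$ ranges over the path from $v$ to its root. At most $4p\,2^{-j(e)}$ nodes lie below $e$, so the first sum is at most $9p\mathcal D$. In both cases we conclude with $g^\top(I_n-W)g\ge\mathcal D/(2\Delta)$.
\end{proof}

To build a hard kernel, we give each observation a \emph{type} and designate $S$ unordered pairs of distinct types as \emph{cells}. We draw $\pi$ uniformly from $[0,1]$, and then an independent Bernoulli$(\pi)$ value for each cell. The kernel $h(X_i,X_j)$ is the value of the cell formed by the two types, or $0$ if they form none. In our constructions, every cell covers the same number of pairs $(i,j)$. Thus $\U(h)$ is $w$ times the mean value of the cells, where $w$ is the fraction of all pairs that are covered.

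\begin{lemma}\label{lem:count}
Let $c_1=10^{-5}$, $\varepsilon^2\le c_1/2$, $w\ge1/32$ and $S\ge1/(16\varepsilon^2)$. If an algorithm evaluates at most $c_1/\varepsilon^2$ distinct cells, its mean squared error, averaged over the kernel, is at least $2\varepsilon^2$.
\end{lemma}
\begin{proof}
Fix the random bits of the algorithm and pool the information of all nodes. Reveal further cells until exactly $R=\lfloor c_1/\varepsilon^2\rfloor\le S/2$ are known. Even if the cells are chosen adaptively, given $\pi$ the revealed and unrevealed values are independent Bernoulli$(\pi)$ variables. The number $i$ of revealed ones is therefore uniform on $\{0,\dots,R\}$, and the posterior law of $\pi$ is Beta$(i+1,R-i+1)$. Its variance has expectation $1/(6(R+2))$.

Given $\pi$ and the revealed values, the expectation of $\U(h)$ is affine in $\pi$, with slope $w(S-R)/S\ge w/2$. Every estimator thus has mean squared error at least $w^2/(24(R+2))$. This is at least $2\varepsilon^2$, because $R+2\le2c_1/\varepsilon^2$.
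\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Consider a synchronous algorithm with accuracy $\varepsilon$ that takes $t$ rounds. We give a graph for each term of \eqref{eq:T}. The theorem uses the graph for the largest term.

\paragraph{Distance.}
Use paths with $p=\min(\lfloor n/2\rfloor,\lfloor\sqrt{c_0/\gamma}\rfloor)$. The gap is at least $\gamma$, and $p=\Omega(1/\sqrt\gamma)$ because $\gamma\ge n^{-2}$. Compare the zero kernel with the kernel that equals $1$ on pairs of distinct observations from outside the first part, and $0$ elsewhere. Their $U$-statistics differ by at least $1/8$. The far end of the first path is at distance at least $p$ from all outside observations. If $t<p$, its output has the same law under both kernels, and one of the two mean squared errors is at least $1/256$. Hence $t\ge p$.

\paragraph{Bottlenecks.}
Use binary trees with $p=\min(\lfloor n/2\rfloor,\lfloor c_0/\gamma\rfloor)$. The gap is at least $\gamma$, and $q=O(1+n\gamma)$. Put $z=1/(\varepsilon\sqrt q)$ and $r=\min(p,\lceil z\rceil)$. In each part, create $r$ types with $\lfloor p/r\rfloor$ observations each. The remaining observations get a null type that belongs to no cell. The cells are the pairs of types from different parts, so that $S\ge(rq)^2/4$.

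If $r=p$, then $S\ge n^2/16$. Otherwise $S\ge q/(4\varepsilon^2)$. In both cases $S\ge1/(16\varepsilon^2)$. Moreover,
\[
w=\frac{2S\lfloor p/r\rfloor^2}{n^2}\ge\frac{(pq)^2}{8n^2}\ge\frac1{32}.
\]
At most $\Delta t$ foreign observations enter each part, and every cell evaluated there involves one of them. At most $q\Delta t(r+\Delta t)$ cells are thus evaluated in total. Suppose that $\Delta t\le c_1z/3$. If $t=0$, the count is zero. Otherwise $z\ge1$, so $r+\Delta t\le3z$, and the count is at most $c_1qz^2=c_1/\varepsilon^2$. This contradicts Lemma~\ref{lem:count}. Hence $t=\Omega(1/(\varepsilon\sqrt{1+n\gamma}))$.

\paragraph{Memory.}
Use either graph. Give every observation its own type and let all pairs be cells, so that $S\ge n^2/4$ and $w\ge1/2$. We count evaluations as in \cite{hongkung}. In a round, a node receives at most $\Delta$ observations, which bring at most $\Delta(M+1+\Delta)$ new pairs together. The network thus evaluates $O(nMt)$ cells. Lemma~\ref{lem:count} gives $t=\Omega(1/(nM\varepsilon^2))$.

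\paragraph{Asynchronous setting.}
Suppose that accuracy $\varepsilon$ is reached in $\tau$ iterations. Since $T\le3n$, we may assume $\tau\le n^3$. If $\tau\le|E|/(2\Delta)$, a given node is never activated with probability at least $1/2$. It then cannot distinguish the zero kernel from the kernel equal to $1$ off the diagonal. Hence $\tau=\Omega(n)$.

Split the iterations into blocks of $n$. A \emph{chain} is a subsequence of a block in which consecutive edges share a node. The expected number of chains of length $j$ in a block is at most
\[
\binom nj\Big(\frac{2\Delta}{|E|}\Big)^{j-1}\le\frac{n(4\Delta)^{j-1}}{j!}.
\]
Except with probability $n^{-2}$, all chains in all blocks therefore have length $O(\log n)$.

Synchronous nodes can draw the activations from shared randomness and simulate each block in $O(\log n)$ rounds. An activation is performed in round $j$ of its block if the longest chain ending with it has length $j$. In the exceptional case, all nodes output $0$. This algorithm has accuracy $2\varepsilon$ and takes $O(\tau\log n/n)$ rounds. The three graphs above do not depend on $\varepsilon$, so the synchronous bounds give $\tau=\Omega(nT/\log n)$. \qed

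\subsection{Proof of Proposition~\ref{prop:bits}}

We use the same instances, with all types distinct in the distance argument. Represent the types by distinct uniformly random strings, and let $h$ vanish on all other strings. We may assume $t\le3n$.

Consider a set of nodes over an interval of rounds. Suppose that their initial memories and the messages they receive from outside total $uB$ bits. Fix a value of these bits and run the nodes on it, for at most $2^{B/4}$ oracle calls. Call a type \emph{new} if the nodes neither own it nor have passed it to the oracle during the interval. Even given the cell values and the types of all earlier arguments, the next argument is a new type with probability at most $2n2^{-B}$. The probability of finding $2u+2$ new types is thus at most
\[
\big(m2^{B/4}\cdot2n2^{-B}\big)^{2u+2}\le2^{-B(u+1)}.
\]
Take a union bound over the $2^{uB}$ values. In the actual execution, these nodes find fewer than $2u+2$ new types, except with probability $2^{-B}$.

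For the distance bound, take $t<p$ and the zero kernel. The computations that can influence the far end of the first path use only the strings of the first part. They pass an outside string to the oracle with probability at most $m2^{B/4}\cdot2n2^{-B}\le1/2$. The outputs under the two kernels therefore agree with probability at least $1/2$, which forces a constant error. The same argument shows that $t\ge1$ on the other graphs.

For the bottleneck bound, apply the estimate to each part over the whole execution, with $u\le\Delta t$. The network evaluates $O(qt(r+t))$ cells. For the memory bound, apply it to each node over each window of $M$ rounds, with $u\le(\Delta+1)M$, or with $u\le\Delta t$ if $t<M$. The network evaluates $O(nMt)$ cells.

These counts fail with probability $O(n^22^{-B})\le\varepsilon^2/2$. Stopping the algorithm with output $0$ before it exceeds them gives a mean squared error of at most $3\varepsilon^2/2$. Lemma~\ref{lem:count} then applies as before, with different constants. \qed

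\end{document}
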